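# Which Minima Does Functional Sharpness Select? The Flat Hilbert Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Flat Hilbert Bayesian Inference scores a distribution by its largest KL divergence to the posterior under push-forward perturbations from a ball of radius $\rho$ in a reproducing kernel Hilbert space. We ask which distribution has the best score, and answer at low temperature for the Gaussian kernel of bandwidth $\sigma$. On a manifold of minima and for small bandwidth, the minimizer is the Bayes posterior with its density clipped at a constant divided by the top Hessian eigenvalue. Clipping can remove mass from the flattest minima, so the result can be sharper on average than the Bayes posterior. For a Gaussian posterior, we prove a phase transition at condition number exactly $\sigma^2/\rho^2$. Below it, the minimizer is asymptotically Gaussian with a shifted precision matrix. Above it, the minimizer does not contract, and with one soft direction it converges to a finite ensemble of particles. A water-filling formula gives the optimal value up to universal constants in every dimension.

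## 1. Introduction

Sharpness-Aware Minimization (SAM; Foret et al., 2021) replaces a loss by its maximum over a small Euclidean ball. Its objective is well understood: on a manifold of minima and for a small radius, it selects the points with the smallest top Hessian eigenvalue (Wen et al., 2023). The Bayesian version that perturbs each model separately is also understood, since it is the Gibbs measure of the SAM loss (Nguyen et al., 2023).

Truong et al. (2025) introduced a different notion, *functional sharpness*, as the basis of Flat Hilbert Bayesian Inference (FHBI). Here a single vector field from a reproducing kernel Hilbert space (RKHS) perturbs all models at once. The models share one perturbation budget, so the penalty on a model depends on where the others are. To our knowledge, the minimizer of this objective has not been studied. Does it prefer flat minima? Does it concentrate as data accumulate?

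**Contribution.** We call the minimizer the *flat Hilbert posterior* and show that both answers can be negative.

1. For nonconvex losses with a nondegenerate manifold of minima, we find its low-temperature, small-bandwidth limit in closed form (Theorem 4.2). If the prior is flat and three or more nonzero Hessian eigenvalues vary in proportion, this limit is strictly *sharper* than the Bayes posterior (Corollary 4.3).
2. For strongly convex losses, we give conditions for and against contraction that match for quadratics (Theorem 4.4). For Gaussian posteriors, we prove a Bernstein–von Mises theorem below the threshold and describe the singular limit above it (Theorem 4.5).
3. We identify the function of the Hessian that functional sharpness penalizes (Theorem 4.6). With many soft directions, it is only logarithmic in the top eigenvalue.

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 evaluates them on examples. Section 6 isolates the features of the objective that cause them. Proofs are in Appendix A.

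## 2. Related Works

**Sharpness-aware posteriors.** Several flatness-seeking posteriors are Gibbs measures of a modified loss: the SAM loss (Nguyen et al., 2023), local entropy (Li and Zhang, 2024), or a loss with a Hessian-trace penalty (Bruno et al., 2026). Their variational objectives are relative entropy plus a linear functional, so they concentrate on the minimizers of the modified loss. Pham et al. (2025) combine Wasserstein robustness with an explicit diversity loss, and Lu et al. (2024) study a trade-off between sharpness and diversity. Functional sharpness is a nonlinear functional of the distribution. We show that it creates diversity by itself, even at zero temperature.

**Low-temperature limits and discrete optimizers.** Hwang (1980) found the limit of a Gibbs measure on a manifold of minima. Theorem 4.2 is the counterpart for the flat Hilbert posterior. Clipping is familiar as an entropy projection under upper bounds (Warmuth and Kuzmin, 2008).

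Splitting thresholds occur in rate-distortion theory (Rose, 1994), and Lin et al. (2026) derive one informally for predictively oriented posteriors. Our optimality certificate is in the spirit of Kiefer and Wolfowitz (1960). Deducing discreteness from an analytic certificate is an idea of Smith (1971), and bounding the number of atoms by counting complex zeros follows Dytso et al. (2020).

## 3. Backgrounds and Notations

**Bayesian inference.** We write $x\in\mathbb R^d$ for the model parameters. The loss $L$ and the negative log-prior $R$ are nonnegative $C^2$ functions with bounded Hessians. We assume that $\min L=0$ and that $L(x)\ge c|x|^2$ for some $c>0$ and all large $|x|$. The posterior is
$$p_\beta=e^{-V}/Z_\beta,\qquad V=\beta L+R.$$
When $L$ averages $n$ observations, Truong et al. take $\beta=1$, and ordinary Bayesian inference takes $\beta=n$.

**The RKHS.** Let $\mathcal H$ be the RKHS of $k(x,y)=e^{-|x-y|^2/(2\sigma^2)}$, and put $k_x=k(x,\cdot)$. The perturbation set is
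$$\mathcal B=\{f\in\mathcal H^d:\|f\|\le\rho\},\qquad 0<\rho<\sigma.$$
The elements $k_x,\sigma\partial_{x_1}k_x,\dots,\sigma\partial_{x_d}k_x$ are orthonormal. Bessel's inequality therefore gives
$$|f(x)|^2+\sigma^2\|\nabla f(x)\|_F^2\le\|f\|^2. \tag{1}$$
In particular, $I+f$ is a diffeomorphism for every $f\in\mathcal B$.

**Functional sharpness.** Let $q_{[I+f]}$ be the push-forward of $q$ under $I+f$. The functional sharpness-aware objective is
$$J_\beta(q)=\sup_{f\in\mathcal B}\mathrm{KL}\big(q_{[I+f]}\,\|\,p_\beta\big).$$
This is the leading term of the bound stated in Theorem 4.3 of Truong et al., with $q$ as its own reference distribution. That choice matches their algorithm, which evaluates the kernel at the current particles. We use the objective only, and do not rely on their bound.

If $\mathrm{KL}(q\|p_\beta)<\infty$, then $q$ has a finite second moment, because $p_\beta$ is sub-Gaussian. A change of variables then gives
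$$J_\beta(q)=\mathrm{KL}(q\|p_\beta)+\sup_{f\in\mathcal B}\int\big[V(x+f)-V(x)-\log\det(I+\nabla f)\big]\,dq. \tag{2}$$
We also define the zero-temperature energy
$$\mathcal E(q)=\sup_{f\in\mathcal B}\int L(x+f(x))\,dq(x),\qquad \mathcal E^*=\inf_q\mathcal E(q).$$

## 4. The Flat Hilbert Posterior

We first check that the question is well posed. The proof is in Appendix A.1.

**Proposition 4.1.** *Fix $\rho$ and $\sigma$.*

*(a) $J_\beta$ has a unique minimizer $q_\beta$, the flat Hilbert posterior.*

*(b) As $\beta\to\infty$, the measures $q_\beta$ are tight, and every weak limit point minimizes $\mathcal E$.*

*(c) If $L$ is strictly convex, then $\mathcal E$ has a unique minimizer $q_\infty$. It has compact support, and $q_\beta\Rightarrow q_\infty$.*

The proof of (b) needs only $\sup_x|V(x)/\beta-L(x)|/(1+|x|^2)\to0$. It therefore also applies, almost surely, to Bayesian linear regression with a Gaussian prior and $\beta=n$. This requires i.i.d. square-integrable data whose covariates have a nonsingular second-moment matrix.

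### 4.1 Theoretical analysis

**Selection among minima.** Suppose that $M=\{L=0\}$ is a compact smooth submanifold without boundary, of dimension $0\le m<d$. It need not be connected. Suppose also that $\nabla^2L$ has rank $r=d-m$ on $M$.

For $x\in M$, let $\lambda(x)$ be the top Hessian eigenvalue and $D(x)$ the product of the nonzero eigenvalues. Densities on $M$ refer to surface measure, which is counting measure if $m=0$. By Laplace's method (Hwang, 1980), $p_\beta$ converges weakly to the density
$$p_\infty\propto e^{-R}D^{-1/2}\quad\text{on }M.$$
Our first theorem shows how functional sharpness changes this law. Its proof is in Appendix A.2.

**Theorem 4.2 (Clipping law).** *Let $\sigma\to0$ with $\rho\le\sigma/2$. If $m=0$, assume also that $\rho/\sigma\to0$. Let $\beta\to\infty$ in such a way that*
$$\tau_\beta:=\tfrac12\beta\rho^2(2\pi\sigma^2)^{m/2}\longrightarrow\tau\in(0,\infty].$$
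*Then $q_\beta$ converges weakly to a density $q^\tau$ on $M$. For finite $\tau$,*
$$q^\tau\propto\min\Big\{p_\infty,\frac{c_\tau}{\lambda}\Big\},\qquad\text{where }c_\tau>0\text{ solves }\int_M\frac1\lambda\log_+\frac{\lambda p_\infty}{c_\tau}=\tau.$$
*For every $\tau\ge\int_M\lambda^{-1}\log\big(\lambda p_\infty/\min_M(\lambda p_\infty)\big)$, including $\tau=\infty$, we have $q^\tau\propto1/\lambda$.*

The adversary can spend its whole budget in one small region, and it chooses the region where curvature times probability density is largest. The limiting penalty is therefore $\tau\|\lambda q\|_\infty$. A flat minimum is penalized if it carries too much mass, and no minimum is discarded. Beyond a finite value of $\tau$, the prior and all other Hessian eigenvalues are forgotten.

**Corollary 4.3.** *Suppose that on $M$ the prior is constant, $\lambda$ is nonconstant, and the nonzero Hessian eigenvalues have fixed ratios. Then, for every $\tau\in(0,\infty]$,*
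$$\operatorname{sign}\big(\mathbb E_{q^\tau}\lambda-\mathbb E_{p_\infty}\lambda\big)=\operatorname{sign}(r-2).$$

**Contraction at a single minimum.** From now on $\rho$ and $\sigma$ are fixed. For a strongly convex loss, the Bayes posterior contracts to a point. The flat Hilbert posterior need not. The proof is in Appendix A.3.

**Theorem 4.4 (Contraction threshold).** *Suppose that $0\prec A\preceq\nabla^2L\preceq B$ for fixed matrices $A$ and $B$.*

*(a) If $\rho^2\lambda_{\max}(B)\le\sigma^2\lambda_{\min}(A)$, then $q_\infty$ is the point mass at the minimizer of the SAM loss $\max_{|\varepsilon|\le\rho}L(x+\varepsilon)$.*

*(b) If $\rho^2\lambda_{\max}(A)>\sigma^2\lambda_{\min}(B)$, then $q_\infty$ is not a point mass.*

For the rest of this section, let $R=0$ and $L(x)=\frac12x^\top Hx$. Let $H$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ and orthonormal eigenvectors $u_i$. Put
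$$\Lambda=\frac{\rho^2\lambda_1}{\sigma^2},\qquad K=\frac{\Lambda}{\lambda_d}.$$
Taking $A=B=H$ shows that **$q_\beta$ contracts to a point if and only if $\lambda_1/\lambda_d\le\sigma^2/\rho^2$**, that is, $K\le1$. The next theorem describes both phases and is proved in Appendix A.4.

**Theorem 4.5 (The two phases).**

*(a) If $K<1$, then*
$$\mathrm{KL}\Big(q_\beta\,\Big\|\,\mathcal N\big(0,\beta^{-1}(H-\Lambda I)^{-1}\big)\Big)=O(1/\beta).$$

*(b) If $K>1$, then $q_\infty$ is supported on a compact, Lebesgue-null subset of the soft subspace*
$$U=\operatorname{span}\{u_i:\lambda_i<2\mathcal E^*/\sigma^2\}.$$
*If $H$ is a multiple of the identity on $U$, then $q_\infty$ is a finite mixture of uniform distributions on centered spheres in $U$, with radius zero allowed.*

*(c) If $K>1$ and $\dim U=1$, then $q_\infty$ consists of $N$ atoms, where, for a universal constant $C$,*
$$\max\{2,\tfrac14K^{1/3}\}\le N\le CK^{2/3}.$$

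Since $2\mathcal E^*\le2\mathcal E(\delta_0)=\sigma^2\Lambda$, part (c) applies whenever $\lambda_d<\Lambda\le\lambda_{d-1}$. In dimension two, it covers every case with $K>1$.

Thus functional sharpness lowers every Hessian eigenvalue by $\Lambda$, and the posterior breaks apart when the smallest shifted eigenvalue becomes negative.

**The induced measure of sharpness.** SAM assigns the value $\rho^2\lambda_1/2$ to a quadratic minimum. The corresponding value for functional sharpness is $\mathcal E^*$. The following estimates are proved in Appendix A.5.

**Theorem 4.6 (Water-filling).** *Define $t>0$ and $W$ by*
$$t\prod_{i=1}^d\max\{1,t/\lambda_i\}^{1/2}=\Lambda,\qquad W=t+\frac12\sum_{i=1}^d(t-\lambda_i)_+.$$
*For every $d$, every $H$, and every $\rho<\sigma$,*
$$e^{-1}\sigma^2W\le\mathcal E^*\le\tfrac32\sigma^2W.$$
*If $K\ge1$, then also*
$$\mathcal E^*\ge\tfrac12\sigma^2\lambda_d(1+\log K).$$
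*This last bound is attained in the limit as the multiplicity of $\lambda_d$ tends to infinity, with $\lambda_1,\lambda_d,\rho,\sigma$ fixed.*

The equation for $t$ says that $t=\Lambda e^{-\mathcal C}$, where $\mathcal C=\frac12\sum_i\log_+(t/\lambda_i)$. This $\mathcal C$ is the capacity of parallel Gaussian channels with noise levels $\lambda_i$ at water level $t$ (Cover and Thomas, 2006).

## 5. Examples

**Two minima.** Let $d\ge3$, take a flat prior, and suppose that $L$ has two global minima, with Hessians $H$ and $2H$. The limiting Bayes odds of the sharper minimum are $2^{-d/2}$. In the regime of Theorem 4.2, the flat Hilbert odds are
$$\min\{2^{-d/2}e^{\tau\lambda_1},\,1/2\}.$$
As the sharpness penalty grows, the probability of the *sharper* minimum rises from $(1+2^{d/2})^{-1}$ to $1/3$.

**A reversed ranking.** Let $H=\operatorname{diag}(aI_j,bI_j)$ with $a>b$ and $K=100$, and let $H'=\operatorname{diag}(10aI_j,\frac b2I_j)$. Then $H'$ has the larger top eigenvalue, trace and determinant. As $j\to\infty$, Theorem 4.6 gives limiting values of about $2.80\,\sigma^2b$ for $H$ and $2.15\,\sigma^2b$ for $H'$. Functional sharpness ranks $H'$ as the flatter minimum.

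## 6. Ablation Studies: The Inner Maximization and the Kernel

**Linearizing the inner problem.** The first-order objective is $\mathrm{KL}(q\|p_\beta)$ plus $\rho$ times the norm of its functional gradient, which is the kernel Stein discrepancy (Liu and Wang, 2016). Both terms vanish at $p_\beta$. The effects in Section 4 are therefore invisible to that objective.

**Removing the kernel.** Independent perturbations give the energy $\int\max_{|\varepsilon|\le\rho}L(x+\varepsilon)\,dq$. One common shift gives $\max_{|\varepsilon|\le\rho}\int L(x+\varepsilon)\,dq$. For strictly convex $L$, both are minimized only by a point mass. For the first this follows from strict convexity of the SAM loss, and for the second from Jensen's inequality. Splitting occurs under the RKHS constraint because a shared budget has less effect on models that are far apart.

## 7. Conclusion

We determined what the functional sharpness-aware objective selects at low temperature. Across minima, it clips the Bayes posterior and can move mass toward sharper models. At a quadratic minimum, it contracts exactly when the condition number is at most $\sigma^2/\rho^2$.

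**Limitations and Future Directions.** Our results concern the exact objective. The FHBI algorithm uses finitely many particles and one ascent step, and we do not claim that its iterates converge to $q_\beta$. Theorem 4.2 is a limit in fixed dimension and has no rate. We leave open the exact order of $N$, and whether $q_\infty$ has finite support when $U$ contains several distinct, simple eigenvalues.

# Supplement

## A. All Proofs

The letters $c,C$ denote positive constants that may change between lines. The power series of the logarithm gives
$$|\log\det(I+X)-\operatorname{tr}X|\le\frac{\|X\|_F^2}{1-\|X\|_F}\qquad(\|X\|_F<1). \tag{3}$$

In Lemma A.2 and Appendices A.3–A.5 we take $\sigma=1$. This loses nothing: replace $L$ by $\sigma^{-2}L(\sigma\,\cdot)$, $\rho$ by $\rho/\sigma$, and $\beta$ by $\beta\sigma^2$. The Hessian bounds are unchanged, and $\mathcal E$ is divided by $\sigma^2$. For quadratic losses we use coordinates in which $H$ is diagonal.

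We begin with three lemmas.

**Lemma A.1 (Schur test).** *Let $x\mapsto\xi_x\in\mathcal H$ be bounded and continuous, and let $\chi$ be a finite measure on $T\subset\mathbb R^d$. For every $g\in\mathcal H$,*
$$\int_T\langle g,\xi_x\rangle^2\,d\chi\le\|g\|^2\sup_{x\in T}\int_T|\langle\xi_x,\xi_y\rangle|\,d\chi(y).$$

*Proof.* Define $S:\mathcal H\to L^2(\chi)$ by $Sg(x)=\langle g,\xi_x\rangle$. Then $\|S\|^2=\|SS^*\|$, and $SS^*$ has the symmetric kernel $\langle\xi_x,\xi_y\rangle$. Bound its quadratic form using $2|a(x)a(y)|\le a(x)^2+a(y)^2$. ∎

**Lemma A.2 (Gaussian test functions).** *Let $\sigma=1$.*

*(a) Every $f\in\mathcal H^d$ extends to an entire function with $|f(z)|\le\|f\|e^{|z|^2}$.*

*(b) For $\alpha\in(0,1]^d$, the function $\psi_\alpha(x)=\prod_i(\alpha_i(2-\alpha_i))^{1/4}e^{-\alpha_ix_i^2/2}$ has norm one.*

*(c) Let $q=\mathcal N(0,\operatorname{diag}(s_i))$ with $s_i\ge0$, and put $\alpha_i=2/(1+\sqrt{1+4s_i})$. The positive operator $C_qg=\int g(x)k_x\,dq$ has trace one. Its top eigenvalue is $\omega=\prod_i\alpha_i$, with eigenfunction $\psi_\alpha$. Consequently, for $L=\frac12x^\top Hx$,*
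$$\sqrt{2\mathcal E^*}\le\Big(\sum_i\lambda_is_i\Big)^{1/2}+\Big(\Lambda\prod_i(1+s_i)^{-1/2}\Big)^{1/2}. \tag{4}$$

*Proof.* The functions $x^ne^{-|x|^2/2}/\sqrt{n!}$, indexed by multi-indices $n$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). At $z\in\mathbb C^d$, the squared moduli of their entire extensions sum to $e^{2|\operatorname{Im}z|^2}$. This proves (a).

In one dimension, the squared norm of $e^{-\alpha x^2/2}$ is
$$\sum_{n\ge0}\binom{2n}{n}\Big(\frac{1-\alpha}2\Big)^{2n}=(\alpha(2-\alpha))^{-1/2}.$$
Taking products proves (b).

The spectrum in (c) is classical (Rasmussen and Williams, 2006, Section 4.3.1). Using $\alpha_i^{-2}=\alpha_i^{-1}+s_i$, a Gaussian integral gives $C_q\psi_\alpha=\omega\psi_\alpha$. To see that $\omega$ is the top eigenvalue, repeat the proof of Lemma A.1 with
$$2|a(x)a(y)|\le a(x)^2\frac{\psi_\alpha(y)}{\psi_\alpha(x)}+a(y)^2\frac{\psi_\alpha(x)}{\psi_\alpha(y)}.$$
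The trace is $\int k(x,x)\,dq=1$. Finally, $\int f^\top Hf\,dq\le\Lambda\omega$ on $\mathcal B$, and $\alpha_i^{-2}\ge1+s_i$. Minkowski's inequality gives (4). ∎

**Lemma A.3 (Optimality certificate).** *Give $\mathcal B$ its weak topology. There is a probability measure $\mu$ on $\mathcal B$ such that*
$$F(x):=\int L(x+f(x))\,d\mu(f)\ge\mathcal E^*\quad\text{for all }x.$$
*For any such $\mu$ and any minimizer $q$ of $\mathcal E$, the support of $q$ lies in the compact set $\{F=\mathcal E^*\}$. Moreover, every $f\in\operatorname{supp}\mu$ attains the supremum in $\mathcal E(q)$ and satisfies, for some $\nu\ge0$,*
$$\nu f=\int k_x\,\nabla L(x+f(x))\,dq(x). \tag{5}$$

*Proof.* The set $\mathcal B$ is compact and metrizable, and $(x,f)\mapsto f(x)$ is jointly continuous. Choose a closed ball $Q$ such that $L(x+\varepsilon)>\mathcal E^*+1$ for all $x\notin Q$ and $|\varepsilon|\le\rho$.

A zero-sum game with a continuous payoff on compact metric spaces has an equilibrium in mixed strategies (Glicksberg, 1952). On $Q\times\mathcal B$, this gives $\mu$ with
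$$\min_QF=\min_{q:\,q(Q)=1}\mathcal E(q)\ge\mathcal E^*.$$
Outside $Q$ we have $F>\mathcal E^*$.

If $q$ is a minimizer, then
$$\mathcal E^*\le\int F\,dq=\iint L(x+f(x))\,dq\,d\mu\le\mathcal E(q)=\mathcal E^*.$$
Equality and continuity give the claims about both supports. Equation (5) is the first-order condition for a maximum over the ball $\mathcal B$. ∎

### A.1 Proof of Proposition 4.1

(a) As a supremum of weakly lower semicontinuous functions, $J_\beta$ is weakly lower semicontinuous. It dominates $\mathrm{KL}(\cdot\|p_\beta)$, which has compact sublevel sets, and it is finite at $p_\beta$. Hence a minimizer exists. By (2), $J_\beta$ is the sum of a strictly convex functional and a convex one, so the minimizer is unique.

(b) Let $\gamma$ be the standard Gaussian density. If $\mathrm{KL}(q\|\gamma)<\infty$, then
$$\mathrm{KL}(q_{[I+f]}\|p_\beta)=\mathrm{KL}(q\|\gamma)+\int\big[V(x+f)-\log\det(I+\nabla f)+\log\gamma\big]\,dq+\log Z_\beta.$$
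The log-determinant is bounded by (1) and (3). Also $\log Z_\beta=o(\beta)$ and $\int(1+|x|^2)\,dq\le C(1+\mathcal E(q))$. Therefore, uniformly over such $q$,
$$|J_\beta(q)-\mathrm{KL}(q\|\gamma)-\beta\mathcal E(q)|\le o(\beta)\,(1+\mathcal E(q)).$$

Apply this to $q_\beta$ and to any fixed $q$ with a bounded, compactly supported density. It gives $\limsup\mathcal E(q_\beta)\le\mathcal E(q)$. Such measures are dense in the 2-Wasserstein distance. The energy $\mathcal E$ is continuous in that distance, because the gradient of $L(x+f(x))$ is bounded by $C(1+|x|)$ uniformly on $\mathcal B$.

Thus $\mathcal E(q_\beta)\to\mathcal E^*$. The second moments stay bounded, which gives tightness. Weak lower semicontinuity of $\mathcal E$ shows that limit points are minimizers.

(c) Let $x^*$ be the unique zero of $L$. We have $\mathcal E^*>0$: a minimizer of energy zero would be $\delta_{x^*}$, whose energy is positive.

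Let $q,q'$ be minimizers, and fix $f\in\operatorname{supp}\mu$. Write $G(x)=\nabla L(x+f(x))$. Since $I+f$ is bijective, $G$ vanishes at exactly one point $x_f$, and $L(x_f+f(x_f))=0$.

Convolution with a Gaussian is injective on finite signed measures. If the multiplier $\nu$ in (5) were zero, we would get $q=\delta_{x_f}$ and hence $\mathcal E^*=0$. So the multipliers $\nu,\nu'$ of $q,q'$ are positive, and injectivity gives $Gq/\nu=Gq'/\nu'$. Thus $q/\nu=q'/\nu'$ away from $x_f$.

Integrating $L(x+f(x))$, which vanishes at $x_f$, gives $\mathcal E^*/\nu=\mathcal E^*/\nu'$. So $q=q'$ away from $x_f$, and then everywhere, since both have mass one. Compact support follows from Lemma A.3, and convergence follows from (b). ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.3

Put $v=(2\pi\sigma^2)^{m/2}$ and $\eta=\rho^2v/\sigma^2$. The assumptions give $\eta\to0$ and $\eta\le v$. Define the tube
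$$T=\{x:\operatorname{dist}(x,M)\le\eta^{1/4}\sigma\},$$
and let $\Pi:T\to M$ be the nearest-point projection. For probability measures on $M$, set
$$\mathcal I(q)=\tau^{-1}\mathrm{KL}(q\|p_\infty)+\|\lambda q\|_\infty.$$
The first term is omitted if $\tau=\infty$, and $\mathcal I(q)=\infty$ if $q$ has no density. We show that every limit point of $q_\beta$ has $\mathcal I$-value at most $\mathcal I(q^\tau)$, and that $q^\tau$ is the unique minimizer of $\mathcal I$.

**Step 1: Laplace estimates.** Nondegeneracy and quadratic growth imply $L\ge c\operatorname{dist}(\cdot,M)^2$. For $z\in M$ and normal vectors $n\to0$, we have, uniformly in $z$,
$$L(z+n)=\tfrac12(1+o(1))\,n^\top\nabla^2L(z)\,n.$$
Integration in tubular coordinates gives $Z_\beta\sim(2\pi/\beta)^{r/2}\int_Me^{-R}D^{-1/2}$.

The tube radius tends to zero, while $\beta$ times its square equals $2\tau_\beta/\sqrt\eta\to\infty$. The same integration therefore shows that the image of $p_\beta|_T$ under $\Pi$ has a density converging uniformly to $p_\infty$. Outside the tube,
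$$p_\beta(T^c)\le e^{-c\tau_\beta/\sqrt\eta}\,\frac{Z_{\beta/2}}{Z_\beta}\le Ce^{-c\tau_\beta/\sqrt\eta}=o(\eta). \tag{6}$$

**Step 2: Kernel estimates.** Let $\hat k(x,z)=e^{-|x-z|^2/(4\sigma^2)}$. The part of $M$ inside any ball of radius $s$ has volume at most $Cs^m$. Hence $\sup_x\int_M\hat k(x,z)\,dz\le Cv$.

For a fixed continuous scalar or vector function $w$ on $M$, define
$$Pw(x)=v^{-1}\int_Mk(x,z)w(z)\,dz.$$
Then
$$\|Pw\|_\infty+\sigma\|\nabla Pw\|_\infty\le C,\qquad \sup_T|Pw-w\circ\Pi|\to0. \tag{7}$$
The first bound follows from $k+\sigma|\nabla_xk|\le C\hat k$. Uniform convergence on $M$ follows by rescaling local charts, since $v$ is the integral of $k$ over a tangent plane. The gradient bound extends this convergence to $T$.

For $y\in T$ and all $x$,
$$|k(x,y)-k(x,\Pi y)|\le C\eta^{1/4}\hat k(x,\Pi y),\qquad \sigma^2|\partial_{x_j}\partial_{y_j}k(x,y)|\le C\hat k(x,\Pi y).$$
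Apply Lemma A.1 to each coordinate of $f$, first with $\xi_x=k_x$ and then with $\xi_x=\partial_{x_j}k_x$. Together with Step 1 and (7), this gives, for fixed continuous $w\ge0$ and uniformly on $\mathcal B$,
$$\int_T(w\circ\Pi)|f|^2\,dp_\beta\le\rho^2v\big(\|wp_\infty\|_\infty+o(1)\big),\qquad \int\|\nabla f\|_F^2\,dp_\beta\le C\eta. \tag{8}$$
In the second estimate, the contribution of $T^c$ is controlled by (1) and (6).

**Step 3: Upper bound.** Fix a positive $C^1$ function $h$ on $\mathbb R^d$, constant outside a compact set, with $\int_Mhp_\infty=1$. Let $q\propto hp_\beta$. Its normalizing constant tends to one, and $\mathrm{KL}(q\|p_\beta)\to\mathrm{KL}(hp_\infty\|p_\infty)$.

Expand the integrand of (2) in $f$. Integration by parts bounds the linear term:
$$\int(\nabla V\cdot f-\operatorname{div}f)\,h\,dp_\beta=\int\nabla h\cdot f\,dp_\beta=O(\rho).$$
By (3) and (8), the remainder of the log-determinant contributes $O(\eta)$.

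On $T$, the Taylor remainder of $V$ is at most $\frac\beta2(\lambda\circ\Pi+o(1))|f|^2$. By (8), it contributes at most $\tau_\beta(\|\lambda hp_\infty\|_\infty+o(1))$. On $T^c$, it contributes at most $C\beta\rho^2p_\beta(T^c)=o(\tau_\beta)$. Since $J_\beta(q_\beta)\le J_\beta(q)$,
$$\limsup J_\beta(q_\beta)/\tau_\beta\le\mathcal I(hp_\infty).$$
The function $q^\tau/p_\infty$ is positive and continuous, so it is a uniform limit on $M$ of such functions $h$. Therefore
$$\limsup J_\beta(q_\beta)/\tau_\beta\le\mathcal I(q^\tau)<\infty. \tag{9}$$

**Step 4: Lower bound.** By (9), $\mathrm{KL}(q_\beta\|p_\beta)\le C\tau_\beta$. The entropy inequality
$$q_\beta(T^c)\log\frac1{p_\beta(T^c)}\le\mathrm{KL}(q_\beta\|p_\beta)+\log2$$
and (6) give $q_\beta(T^c)=O(\sqrt\eta)$. So the sequence is tight, and its limit points are supported on $M$. Pass to a subsequence converging to $\bar q$.

Let $\phi:M\to\mathbb R^d$ be continuous with $\int_M|\phi|^2<1$, and take $f=\rho\sqrt v\,P\phi$. By (7),
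$$\|f\|^2/\rho^2=\int_M\phi\cdot P\phi\longrightarrow\int_M|\phi|^2<1,\qquad \|\nabla f\|_\infty\le C\sqrt\eta.$$
Thus $\pm f\in\mathcal B$ eventually, and their log-determinants tend to zero uniformly.

Average the integrand of (2) over $\pm f$. The function
$$\tau_\beta^{-1}\Big[\tfrac12V(x+f)+\tfrac12V(x-f)-V(x)\Big]$$
is uniformly bounded, and on $T$ it equals $(\phi^\top\nabla^2L\,\phi)\circ\Pi+o(1)$. Joint lower semicontinuity of relative entropy now gives
$$\liminf J_\beta(q_\beta)/\tau_\beta\ge\tau^{-1}\mathrm{KL}(\bar q\|p_\infty)+b,\qquad b=\sup_\phi\int\phi^\top\nabla^2L\,\phi\,d\bar q.$$
By (9), $b$ is finite.

Take $\phi=\sqrt w\,u$, with $w\ge0$ continuous and $u$ a fixed unit vector. This shows that the measure $(u^\top\nabla^2L\,u)\,\bar q$ is at most $b$ times surface measure. Summing over a basis shows that $\bar q$ has a density, because $\operatorname{tr}\nabla^2L>0$ on $M$. Taking the supremum over a countable dense set of $u$ gives $\lambda\bar q\le b$ almost everywhere. With (9), we obtain $\mathcal I(\bar q)\le\mathcal I(q^\tau)$.

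**Step 5: The minimizer of $\mathcal I$.** If $\tau=\infty$, then
$$1=\int_Mq\le\|\lambda q\|_\infty\int_M\lambda^{-1},$$
with equality only for $q\propto1/\lambda$.

Now let $\tau<\infty$. The integral defining $c_\tau$ decreases continuously and strictly from $\infty$ to $0$ on $(0,\max_M\lambda p_\infty]$, so $c_\tau$ exists and is unique. Put $w=\lambda^{-1}\log_+(\lambda p_\infty/c_\tau)$. Then $\int_Mw=\tau$ and $q^\tau=p_\infty e^{-\lambda w}/Z$ for a constant $Z$. For every density $q$,
$$\tau\mathcal I(q)\ge\mathrm{KL}(q\|p_\infty)+\int_M\lambda wq=\mathrm{KL}(q\|q^\tau)-\log Z.$$
Equality holds at $q^\tau$, because $\lambda q^\tau$ attains its maximum wherever $w>0$. Hence $q^\tau$ is the unique minimizer, and $\bar q=q^\tau$.

Finally, the lower bound on $\tau$ in the last sentence of the theorem is equivalent to $c_\tau\le\min_M\lambda p_\infty$. In that case $q^\tau\propto1/\lambda$. ∎

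*Proof of Corollary 4.3.* Here $p_\infty\propto\lambda^{-r/2}$. For finite $\tau$, the ratio $q^\tau/p_\infty$ is proportional to $\min\{1,c'\lambda^{r/2-1}\}$, and this minimum is below one somewhere because $\tau>0$. For $\tau=\infty$, the ratio is proportional to $\lambda^{r/2-1}$.

So the ratio is constant if $r=2$. Otherwise it is a nonconstant function of $\lambda$, nondecreasing if $r>2$ and nonincreasing if $r=1$. Its covariance with $\lambda$ under $p_\infty$ equals $\mathbb E_{q^\tau}\lambda-\mathbb E_{p_\infty}\lambda$ and has the stated sign. ∎

### A.3 Proof of Theorem 4.4

(a) Put $a=\lambda_{\min}(A)$ and $b=\lambda_{\max}(B)$, so that $b\rho^2\le a$. Translate the minimizer of the SAM loss to $0$.

The subdifferential of a maximum is the convex hull of the active gradients. There is therefore a random vector $\varepsilon$, supported on the maximizers of $L$ over the $\rho$-ball, with $\mathbb E\nabla L(\varepsilon)=0$. Note that $\mathbb EL(\varepsilon)=\mathcal E(\delta_0)$. Write $\bar\varepsilon=\mathbb E\varepsilon$ and $w=1-|\bar\varepsilon|^2/\rho^2$. Then
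$$\mathbb E[\nabla L(\varepsilon)\cdot\varepsilon]=\mathbb E\big[(\nabla L(\varepsilon)-\nabla L(\bar\varepsilon))\cdot(\varepsilon-\bar\varepsilon)\big]\le b\rho^2w\le aw.$$

Consider the random field $\varepsilon k_0\in\mathcal B$. For $x\ne0$, put $s=1-k_0(x)\in(0,1)$. Strong convexity gives
$$\begin{aligned}\mathbb EL(x+\varepsilon k_0(x))-\mathcal E(\delta_0)&\ge\mathbb E[\nabla L(\varepsilon)\cdot(x-s\varepsilon)]+\tfrac a2\mathbb E|x-s\varepsilon|^2\\&\ge\tfrac a2\big(|x-s\bar\varepsilon|^2-2sw\big).\end{aligned}$$
The last expression is positive. Indeed, Cauchy–Schwarz and $\rho<1$ give
$$s|\bar\varepsilon|+\sqrt{2sw}\le\sqrt{s^2\rho^2+2s}<\sqrt{-2\log(1-s)}=|x|.$$
Integrating in $x$ shows that $\mathcal E(q)>\mathcal E(\delta_0)$ for every $q\ne\delta_0$.

(b) Suppose that $q_\infty$ is a point mass, and translate it to $0$. Let $\mu$ be as in Lemma A.3.

For $f\in\operatorname{supp}\mu$, the vector $\varepsilon=f(0)$ maximizes $L$ over the $\rho$-ball. Strict convexity forces $|\varepsilon|=\rho$. Equality in Cauchy–Schwarz then gives $f=\varepsilon k_0$, and (5) gives $\nabla L(\varepsilon)=\nu\varepsilon$.

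If $|\varepsilon'|=\rho$, then $\varepsilon\cdot(\varepsilon'-\varepsilon)=-\frac12|\varepsilon'-\varepsilon|^2$. Hence
$$0\ge L(\varepsilon')-L(\varepsilon)\ge\tfrac12(\varepsilon'-\varepsilon)^\top(A-\nu I)(\varepsilon'-\varepsilon).$$
Up to sign, the directions of $\varepsilon'-\varepsilon$ are dense in the unit sphere. So $\nu\ge\lambda_{\max}(A)$.

The function $F$ has a minimum at $0$. Since $\nabla k_0(0)=0$ and $\nabla^2k_0(0)=-I$,
$$0\preceq\nabla^2F(0)=\int\big[\nabla^2L(\varepsilon)-(\nabla L(\varepsilon)\cdot\varepsilon)I\big]\,d\mu\preceq B-\rho^2\lambda_{\max}(A)I.$$
This contradicts the hypothesis. ∎

### A.4 Proof of Theorem 4.5

(a) Let $\gamma_\beta$ be the stated Gaussian. Its variances are $s_i=1/(\beta(\lambda_i-\Lambda))$.

Average the integrand of (2) over $f=\pm\rho u_1k_0$. The two determinants are $1\mp\rho x_1k_0(x)$, and their product is at most one. Since $k_0^2\ge1-|x|^2$,
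$$J_\beta(q)\ge\underline J(q):=\mathrm{KL}(q\|p_\beta)+\frac{\beta\Lambda}2\int(1-|x|^2)\,dq=\mathrm{KL}(q\|\gamma_\beta)+\underline J(\gamma_\beta).$$
As $J_\beta(q_\beta)\le J_\beta(\gamma_\beta)$, it suffices to prove $J_\beta(\gamma_\beta)\le\underline J(\gamma_\beta)+O(1/\beta)$.

Take $\psi=\psi_\alpha$ and $\omega$ from Lemma A.2(c), applied to $\gamma_\beta$. Then $\omega=1-\sum_is_i+O(\beta^{-2})$. Write $f\in\mathcal B$ as $a\psi+h$, where $a\in\mathbb R^d$ and each coordinate of $h$ is orthogonal to $\psi$. The remaining eigenvalues of $C_{\gamma_\beta}$ sum to $1-\omega$, so
$$\int|f|^2\,d\gamma_\beta\le\omega|a|^2+(1-\omega)\|h\|^2\le\omega\rho^2-(2\omega-1)\|h\|^2.$$
Gaussian integration by parts, the evenness of $\psi$, and (1) give
$$\int(\beta x^\top Hf-\operatorname{div}f)\,d\gamma_\beta=\sum_i(\beta\lambda_is_i-1)\int\partial_ih_i\,d\gamma_\beta\le C\|h\|.$$
Since $|\nabla\psi(x)|\le|x|$, we also have $\int\|\nabla f\|_F^2\,d\gamma_\beta\le C/\beta+2\|h\|^2$.

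Combine these three bounds with (3). For large $\beta$, the supremum in (2) at $q=\gamma_\beta$ is at most
$$\frac{\beta\Lambda\omega}2+\frac C\beta+\sup_{y\ge0}(Cy-c\beta y^2)=\frac{\beta\Lambda}2\Big(1-\sum_is_i\Big)+O(1/\beta).$$
This is the required estimate.

(b) Take $\mu$ from Lemma A.3. For a diagonal sign matrix $S$, the isometry $f\mapsto Sf(S\,\cdot)$ replaces $F$ by $F(S\,\cdot)$. After averaging, we may assume that $\mu$ is invariant under all these maps.

The mean field $g=\int f\,d\mu$ is then $\rho$-Lipschitz, and $g_i$ is odd in $x_i$. Hence
$$|g_i(x)|\le\rho|x_i|. \tag{10}$$

Write $x=y+z$ with $y\in U$ and $z\in U^\perp$, and put $s=e^{-|z|^2/2}$. Define $\tilde f(x)=sf(y)$. This field is obtained from $f$ by deleting the basis elements whose monomial involves $z$, so $\tilde f\in\mathcal B$. By (10), $g(y)\in U$. Therefore
$$\tilde F(x):=\int L(x+\tilde f(x))\,d\mu=L(z)+s^2\int L(y/s+f(y))\,d\mu.$$
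The derivative of $b\mapsto\int L(by+f(y))\,d\mu$ is $y^\top H(by+g(y))$, which is nonnegative for $b\ge1$ by (10). So the last integral is at least $F(y)\ge\mathcal E^*$. The definition of $U$ gives $L(z)\ge\mathcal E^*|z|^2$. Consequently
$$\tilde F(x)\ge\mathcal E^*\big(|z|^2+e^{-|z|^2}\big),$$
and the right side exceeds $\mathcal E^*$ unless $z=0$. Since $\int\tilde F\,dq_\infty\le\mathcal E^*$, the measure $q_\infty$ is supported on $U$. By Theorem 4.4, $U\ne\{0\}$.

By Lemma A.2(a), $F$ extends to an entire function. It tends to infinity on $U$, so $\{F=\mathcal E^*\}\cap U$ is compact and Lebesgue-null in $U$. For the same reason, this set meets the line $\mathbb Ru_d$ in finitely many points. If $H$ is scalar on $U$, uniqueness makes $q_\infty$ invariant under the orthogonal group of $U$. This gives the statement about spheres.

(c) The support is finite by (b), and $N\ge2$ by Theorem 4.4. In (4), take $1+s_d=K^{2/3}$ and all other $s_i=0$. This gives
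$$\ell^2:=2\mathcal E^*/\lambda_d\le4K^{2/3}.$$
Some atom $x_0$ has mass at least $1/N$. Averaging over $f=\pm\rho u_1k_{x_0}$ gives $2\mathcal E^*\ge\Lambda/N$. Hence $N\ge K^{1/3}/4$.

For the upper bound, the atoms correspond to real zeros of the entire function
$$G(\zeta)=\big(F(\zeta u_d)-\mathcal E^*\big)/\lambda_d.$$
For real $\zeta$, we have $2G(\zeta)\ge(|\zeta|-1)_+^2-\ell^2$. So all real zeros lie in $[-\ell-1,\ell+1]$, and $G(\ell+3)\ge2$. For complex $\zeta$, Lemma A.2(a) gives
$$|G(\zeta)|\le\ell^2/2+|\zeta|^2+Ke^{2|\zeta|^2}.$$
Apply Jensen's formula to the discs of radii $2\ell+4$ and $4\ell+8$ centered at $\ell+3$. It yields
$$N\log2\le C(1+\ell^2+\log K)\le C'K^{2/3},$$
with universal constants. ∎

### A.5 Proof of Theorem 4.6

The left side of the equation for $t$ increases continuously and strictly from $0$ to $\infty$, so $t$ is well defined.

**Upper bound.** In (4), take $1+s_i=\max\{1,t/\lambda_i\}$. With $X=\sum_i(t-\lambda_i)_+$, Cauchy–Schwarz gives
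$$2\mathcal E^*\le(\sqrt X+\sqrt t)^2\le3(X/2+t)=3W.$$

**Lower bound.** Fix $\theta>0$, and put $\alpha_i=\min\{1,\lambda_i/\theta\}$. Averaging over $f=\pm\rho u_1\psi_\alpha$ gives, for every $q$,
$$2\mathcal E(q)\ge\int\big(x^\top Hx+\Lambda\psi_\alpha^2\big)\,dq.$$
Let $y=\sum_i\alpha_ix_i^2$ and $b=\Lambda\prod_i\sqrt{\alpha_i(2-\alpha_i)}$. The integrand is at least $\theta y+be^{-y}$, whose minimum over real $y$ is $\theta(1+\log(b/\theta))$. Thus
$$2\mathcal E^*\ge\theta\Big[1+\log\frac\Lambda\theta+\frac12\sum_i\log\big(\alpha_i(2-\alpha_i)\big)\Big]. \tag{11}$$

Choose $\theta=2t/e$, and write $z_i=\lambda_i/t$. If $z_i\ge1$, then $\alpha_i=1$. Moreover,
$$\log(\Lambda/\theta)\ge\log(\Lambda/t)=\frac12\sum_{z_i<1}\log(1/z_i).$$
We claim that
$$\log\frac{\alpha_i(2-\alpha_i)}{z_i}\ge1-z_i\qquad\text{whenever }z_i<1.$$
For $z_i\ge2/e$, this is the inequality $-\log z_i\ge1-z_i$. For $z_i\le2/e$, it reads $\log(1-ez_i/4)+z_i\ge0$. The left side is concave, and it is nonnegative at $0$ and at $2/e$ because $2/e>\log2$. This proves the claim.

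Substituting into (11) gives
$$2\mathcal E^*\ge\frac{2t}e\Big[1+\frac12\sum_i(1-z_i)_+\Big]=\frac2eW.$$

**Many soft directions.** Taking $\theta=\lambda_d$ in (11) gives $2\mathcal E^*\ge\lambda_d(1+\log K)$.

Suppose that $\lambda_d$ has multiplicity $j$. Let $q$ be the centered Gaussian with variance $s=(\log K)/j$ in those $j$ coordinates and zero in the others. Integration by parts and (1) give, for $f\in\mathcal B$,
$$\int x^\top Hf\,dq\le\lambda_ds\sqrt j\,\rho.$$
By Lemma A.2(c),
$$2\mathcal E(q)\le\lambda_d\log K+\frac{2\lambda_d\rho\log K}{\sqrt j}+\Lambda\Big(\frac2{1+\sqrt{1+4s}}\Big)^j.$$
As $j\to\infty$, the middle term vanishes and the last term tends to $\Lambda/K=\lambda_d$. This matches the lower bound. ∎
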